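\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\J}{\mathbb{I}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\te}{\tilde e}
\newcommand{\tp}{\tilde p}
\newcommand{\tth}{\tilde\theta}
\newcommand{\eps}{\epsilon}
\renewcommand{\qedsymbol}{$\diamondsuit$}

\begin{document}

\title[Exact finitary versions of posterior distributions]
{Exact finitary versions of Bayesian posterior distributions
for dominated and tail-free models without ties}
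\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bayesian posterior distribution concerns a parameter that may never be
observed. A finitary posterior distribution concerns a function of the empirical
measure of $N$ observations. We show that the two can be made equal. Suppose that
an exchangeable sequence has no ties, and that either the model is dominated or
the prior is tail-free with positive cell masses. Then, for every $N\ge2$, there
is a function of the empirical measure, depending on the prior, whose conditional
law given any $n<N$ of the $N$ observations is exactly the Bayesian posterior.
For a general sequence without ties, the expected total variation distance between
the two posteriors can be made arbitrarily small, but not always zero. For discrete
species sampling priors with infinitely many atoms and diffuse base measure, we
compute the smallest possible distance. It is at least $n/N$, and for the
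Dirichlet process its order changes when the total mass crosses one.
\end{abstract}

\maketitle

\section{Introduction}

Let $(\xi_k)_{k\ge1}$ be an exchangeable sequence in a Polish space. By de
Finetti's theorem, its terms are independent with common law $\tp$ once a certain
random probability $\tp$ is given. Bayesian inference is carried out through the
conditional law of $\tp$ given $\xi(n):=(\xi_1,\dots,\xi_n)$. In general $\tp$ is
known only after infinitely many observations, so a bet on it is never settled.
The finitary approach, which goes back to de Finetti \cite{dF}, therefore fixes a
horizon $N$ and admits as parameters only functions of
\[
\te_N=\frac1N\sum_{i=1}^N\delta_{\xi_i}.
\]

Bassetti \cite{Bas} asked how the usual practice can be reconciled with this
requirement. He replaced $\tp$ by $\te_N$ and bounded a Wasserstein distance
between their conditional laws. His bounds have order $(N-n)^{-1/2}+n/N$ on finite
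sets and, under a moment condition, on the line, and they are weaker in $\RE^d$.
A reconciliation of this kind is approximate and needs a horizon much longer than
the sample. It is also confined to weak metrics: when $\tp$ is diffuse, the two
conditional laws are mutually singular.

The finitary requirement, however, does not single out $\te_N$. Any function of
$\te_N$ is equally observable. So one may ask whether the Bayesian posterior is
itself the posterior of an observable. Our main result, Theorem \ref{main} with
Corollary \ref{cor}, gives the following answer.
{\it Assume that $P\{\xi_1=\xi_2\}=0$, and that $\tp$ is either dominated by a
fixed $\sigma$-finite measure or tail-free with positive cell masses. Then for every
$N\ge2$ there is a random probability $T=\tau(\te_N)$ such that}
\[
\CL_{T\mid\xi(n)}=\CL_{\tp\mid\xi(n)}\quad\text{a.s.},\qquad n=0,1,\dots,N-1 .
\]
Here $\CL_{V\mid U}$ is the conditional law of $V$ given $U$. In particular, any
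$N-1$ of the first $N$ observations are, given $T$, independent with common law
$T$. This is de Finetti's representation with an observable directing measure. One
observation beyond the sample is enough, the law of the data is left unchanged, and
no moment, smoothness or dimension condition is involved. If the observations are
Euclidean and the log-densities are equicontinuous, then $T$ can be chosen so that
each of countably many prescribed hypotheses about it is almost surely decided by
measurements of finite precision (Theorem \ref{precision}).

We also study what happens for other priors, measuring the discrepancy by the
expected total variation distance between the two posteriors. Without ties it can
always be made arbitrarily small (Theorem \ref{bound}), although there is a prior
without ties for which it is never zero (Theorem \ref{counter}). For discrete
species sampling priors with infinitely many atoms and diffuse base measure, its
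minimum over all functions of $\te_N$ is
\[
1-\E\binom{N-M_N}{n}\Big/\binom Nn ,
\]
where $M_N$ is the smallest multiplicity of a value in $\xi(N)$ (Theorem
\ref{species}). For these priors a term $n/N$ cannot be avoided in total variation.

The map $\tau$ depends on the prior and on $N$, as it must, and is obtained by a
limiting argument. The results concern the empirical meaning of a posterior and are
not proposed as a way of computing it. Our condition for exact agreement is
sufficient, and we do not claim that it is necessary.

Section \ref{S2} defines exact finitary versions and lists their statistical
properties. Section \ref{S3} proves their existence. Section \ref{S4} treats
general priors and ends with the nonparametric examples considered in \cite{Bas}.

Several lines of earlier work are related to ours. For binary sequences, sharper
rates for the law of $\te_N$ are obtained in \cite{MPS,DF20}. Diaconis and Freedman
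\cite{DF80} approximate the marginals of a finite exchangeable law by mixtures of
product laws, and finitary posteriors are the basis of predictive resampling
\cite{FHW}. These comparisons are all approximate. Newman \cite{New} studies a
different exact question, namely when the law of $\xi(N)$ determines the prior.

In method, the closest results are those on the elimination of randomization,
which begin with \cite{DWW}. For finitely many outcomes and absolutely continuous
laws, randomization can be eliminated while several marginals are preserved; see
\cite{RS,GKRS,CHLS}. Sudakov \cite{Sud} treats two marginals of an absolutely
continuous law and partitions into a continuum of classes, so the dominated case
with $N=2$ is close to his work, apart from the symmetry of $T$. Approximate
elimination for conditionally atomless laws is the subject of \cite{AKRRW}. Our
problem requires at once a continuum of outcomes, all the overlapping marginals of
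order $N-1$, symmetry and, for tail-free priors, singular laws. The category argument
of Section \ref{S3} is borrowed from the theory of differential inclusions; see
\cite{DS}. The counterexample of Section \ref{S4} was suggested by Losert's extreme
doubly stochastic measures \cite{Los} and uses additive secret sharing, in the
spirit of \cite{FKN}.

\section{Finitary versions of a parameter}\label{S2}

Let $X$ be a Polish space and $\PP$ the set of its Borel probability measures. Let
$\tth$ be a random element, with law $Q$, of a standard Borel space $\Theta$, and
let $\theta\mapsto p_\theta$ be a measurable map from $\Theta$ to $\PP$. Given
$\tth$, the observations $\xi_k$ are independent with law $\tp:=p_{\tth}$. The
basic case is $\tth=\tp$, but $\tth$ need not be identifiable. A measure is
\emph{diffuse} if it has no atoms. Thus $\tp$ is a.s.\ diffuse if and only if
$P\{\xi_1=\xi_2\}=0$.

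Fix $N\ge2$. A \emph{finitary parameter} is a $\Theta$-valued measurable function
$T$ of $\te_N$ or, equivalently, a symmetric measurable function of $\xi(N)$. With
$\|\gamma-\gamma'\|:=\sup_A|\gamma(A)-\gamma'(A)|$, put
\[
D_n(T):=\E\,\|\CL_{T\mid\xi(n)}-\CL_{\tth\mid\xi(n)}\|
=\|\CL_{(T,\xi(n))}-\CL_{(\tth,\xi(n))}\|,\qquad D_{n,N}:=\inf_T D_n(T).
\]
The two expressions for $D_n(T)$ agree because the joint laws have the same second
marginal. The second one shows that $D_n(T)$ is nondecreasing in $n$.

\begin{definition}
A finitary parameter $T$ is an \emph{exact version of $\tth$ at horizon $N$} if
$D_{N-1}(T)=0$.
\end{definition}

One cannot ask for more. Indeed $\CL_{T\mid\xi(N)}$ is a point mass, so $D_N(T)=0$
only if $\tth$ is already a function of $\xi(N)$.

\begin{proposition}
Let $T$ be an exact version of $\tth$ at horizon $N$.
\begin{itemize}
\item[(i)] $T$ has law $Q$ and, given $T$, any $N-1$ of $\xi_1,\dots,\xi_N$ are
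independent with law $p_T$.
\item[(ii)] For every $n<N$, every nonnegative measurable loss $L$ and every
decision rule $\delta$,
\[
\E[L(T,\delta(\xi(n)))\mid\xi(n)]=\E[L(\tth,\delta(\xi(n)))\mid\xi(n)]\quad a.s.
\]
Hence the finitary Bayes rules for $T$ are the usual Bayes rules for $\tth$.
\item[(iii)] For every measurable metric $d$ on $\Theta$ and every estimator
$\delta$,
\[
\E\, d(T,\tth)\le 2\,\E\, d(\tth,\delta(\xi(N-1))).
\]
\item[(iv)] If $\tth=\tp$ and $\beta$ is the bounded Lipschitz distance, then
$\E\beta(T,\te_N)\le\E\beta(\tp,\te_{N-1})$.
\end{itemize}
\end{proposition}

\begin{proof}
By symmetry, $(T,(\xi_i)_{i\le N,\,i\ne j})$ has the law of $(\tth,\xi(N-1))$ for
each $j\le N$. This gives (i) and (ii), and (iii) follows by the triangle
inequality. For (iv), note that $\beta(T,\cdot)$ is convex and that $\te_N$ is the
average of the $N$ empirical measures obtained by leaving out one observation.
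\end{proof}

So an exact version is automatically close to the parameter that it replaces.

\begin{example}[The mean]
Let $\tth=\tp$ and $\E f(\xi_1)^2<\infty$. Write $p(f)=\int f\,dp$ and
$\sigma^2=\E|f(\xi_1)-\tp(f)|^2$. Since $\E\,\te_N(f)^2=\E\,\tp(f)^2+\sigma^2/N$,
the empirical mean and $\tp(f)$ have different laws unless $\sigma=0$. If $T$ is an
exact version and $N\ge3$, part (i) gives $\E|T(f)-\te_N(f)|^2=\sigma^2/N$. A
correction of order $N^{-1/2}$ to the empirical mean thus makes the two posteriors
equal.
\end{example}

\begin{example}[Uninformative observations]
Suppose that $p_\theta$ is uniform on $[0,1]$ for every $\theta$, and let $F$ map
the uniform law to $Q$. Then $T=F(\xi_1+\dots+\xi_N \bmod 1)$ is an exact version.
For informative observations one could try to use the last digits of the data to
draw from the posterior. This does not by itself give equality, because the
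posterior depends on those same digits.
\end{example}

From now on $\mu$ is the law of $(\tth,\xi(N))$ and $(\theta,x)$ is the generic
point of $\Theta\times X^N$. We write $\CM$ for the set of probability measures on
$\Theta\times X^N$ that are invariant under permutations of $x_1,\dots,x_N$ and
give the same laws as $\mu$ does to $x$ and to $(\theta,x_1,\dots,x_{N-1})$. We
also fix nested finite partitions $\CB_1,\CB_2,\dots$ of $X$ which together
generate its Borel $\sigma$-field.

\section{Exact agreement between posterior distributions}\label{S3}

\subsection{A general criterion}
We shall assume that the model becomes dominated once some information on $\tth$ is
given, and that this information can be made negligible a posteriori. More
precisely, we assume that there are measurable maps $c_1,c_2,\dots$ from $\Theta$
to standard Borel spaces, each a measurable function of the preceding one, with the
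following properties.
\begin{itemize}
\item[(D1)] For each $k$ there is a probability kernel $c\mapsto\nu_{k,c}$ such
that, a.s., $\nu_{k,c_k(\tth)}$ is diffuse and $\tp\ll\nu_{k,c_k(\tth)}$.
\item[(D2)] Up to null sets, $\bigcap_k\sigma(c_k(\tth),\xi(N))=\sigma(\xi(N))$.
\end{itemize}

\begin{theorem}\label{main}
Under {\rm(D1)} and {\rm(D2)}, $\tth$ has an exact version at horizon $N$.
\end{theorem}

For the proof, identify $\Theta$ with a Borel subset of $[0,1]$. Then $\CM$ is a
tight and closed, hence compact, set of measures on $[0,1]\times X^N$ in the weak
topology. Let $\CK:=\{\gamma\in\CM:\gamma\ll\mu\}$, which contains $\mu$. For
$\gamma\in\CM$ put $m_\gamma(x):=\E_\gamma[\theta\mid x]$ and
\[
V(\gamma):=\E_\gamma(\theta-m_\gamma(x))^2,\qquad
V_k(\gamma):=\E_\gamma\big(\theta-\E_\gamma[\theta\mid c_k(\theta),x]\big)^2 .
\]
We look for a zero of $V$. The next lemma lowers $V$ by a rapidly oscillating
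perturbation which preserves the prescribed marginals exactly.

\begin{lemma}\label{step}
Assume {\rm(D1)}. For every $\gamma\in\CK$ and every $k$ there are
$\gamma_j\in\CK$ such that $\gamma_j\to\gamma$ weakly and
$\limsup_jV(\gamma_j)\le V(\gamma)-V_k(\gamma)^2$.
\end{lemma}

\begin{proof}
Write $c=c_k(\theta)$ and $\nu_c=\nu_{k,c}$. Let $\pi$ be the law of $c$ and $Q_c$
the conditional law of $\theta$ given $c$, both under $Q$. Set
$\lambda(d\theta\,dx):=Q(d\theta)\nu_c^N(dx)$. By (D1), $\gamma\ll\mu\ll\lambda$.
So $\gamma=f\lambda$, where $f\ge0$ is symmetric in $x$.

\emph{Step 1: balanced signs.} For each $j$ there is a measurable
$r_j:X\to\{-1,1\}$ such that
\begin{equation}\label{bal}
\int\sum_{B\in\CB_j}\Big|\int_Br_j\,d\nu_c\Big|\,\pi(dc)\le\frac1j .
\end{equation}
To see this, assign independent fair signs to the cells of $\CB_l$, with $l>j$. The
expected value of the left side is then at most
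$|\CB_j|\int(\sum_{B\in\CB_l}\nu_c(B)^2)^{1/2}\pi(dc)$. As $l\to\infty$ the sum
decreases to the $\nu_c^2$-measure of the diagonal, which is zero.

Put $s_j(x):=\prod_{i\le N}r_j(x_i)$. Then
\begin{equation}\label{osc}
\int s_jG\,d\lambda\to0\qquad\text{for every }G\in L^1(\lambda).
\end{equation}
Indeed, if $G$ is bounded and depends only on $\theta$ and on the cells of $\CB_l$
containing $x_1,\dots,x_N$, then integration in $x_N$ and \eqref{bal} bound the
integral by $\|G\|_\infty/j$ for $j\ge l$. Such functions are dense in
$L^1(\lambda)$.

\emph{Step 2: pairing nearby points of opposite sign.} For $B\in\CB_j$ let
$B^\pm:=B\cap\{r_j=\pm1\}$ and $a_B:=\min\{\nu_c(B^+),\nu_c(B^-)\}$. The measure
\[
\sum_{B:\,a_B>0}a_B\big[\nu_c(\cdot\mid B^+)\otimes\nu_c(\cdot\mid B^-)
+\nu_c(\cdot\mid B^-)\otimes\nu_c(\cdot\mid B^+)\big]
\]
on $X^2$ is symmetric and its marginal is at most $\nu_c$. The missing mass is the
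sum appearing in \eqref{bal}. Placing it on the diagonal gives a symmetric
probability $\Lambda_c$ with marginals $\nu_c$. Define
\[
\Lambda(d\theta\,dx\,dy):=Q(d\theta)\prod_{i\le N}\Lambda_c(dx_i\,dy_i).
\]
This measure depends on $j$, as do $w$, $\bar w$ and $\Phi$ below. Under $\Lambda$,
the variables $\theta$ and $(x,y)$ are independent given $c$.

For $S\subset\{1,\dots,N\}$, let $x^S$ be obtained from $x$ by replacing $x_i$ with
$y_i$ for $i\in S$. Under $\Lambda$, the pair $(\theta,x^S)$ has law $\lambda$, and
$x^S$ lies in the same cell of $\CB_j^N$ as $x$. Therefore
\[
\int|f(\theta,x^S)-f(\theta,x)|\,d\Lambda
\le2\int\big|f-\E_\lambda[f\mid\theta,\CB_j^N]\big|\,d\lambda\to0
\]
by martingale convergence. So $w(\theta,x,y):=\min_Sf(\theta,x^S)$ satisfies
\begin{equation}\label{wf}
0\le w\le f,\qquad\int(f-w)\,d\Lambda\to0,
\end{equation}
where $f$ stands for $f(\theta,x)$.

\emph{Step 3: the perturbation.} With the convention $0/0=0$, let
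\[
\bar w(c,x,y):=\frac{\int\theta\, w\,Q_c(d\theta)}{\int w\,Q_c(d\theta)},\qquad
\Phi:=w\cdot(\theta-\bar w)\prod_{i\le N}\frac{r_j(x_i)-r_j(y_i)}2 .
\]
Let $\gamma_j$ be the $(\theta,x)$-marginal of $(f+\Phi)\Lambda$. Since
$|\Phi|\le f$, we have $0\le\gamma_j\le2\gamma$. Since $\int\Phi\,Q_c(d\theta)=0$,
the law of $x$ is the same under $\gamma_j$ as under $\gamma$. The exchange of
$x_N$ with $y_N$ preserves $\Lambda$, $w$ and $\bar w$, and reverses the sign of
$\Phi$. Hence the law of $(\theta,x_1,\dots,x_{N-1})$ is also unchanged. The
construction is symmetric in the $N$ indices, so $\gamma_j\in\CK$.

\emph{Step 4: its effect on $V$.} Let $\bar f:=\E_\gamma[\theta\mid c,x]$, so that
$\int(\theta-\bar f)f\,Q_c(d\theta)=0$. Then
\[
|\bar w-\bar f|\int w\,Q_c(d\theta)
=\Big|\int(\theta-\bar f)(w-f)\,Q_c(d\theta)\Big|\le\int(f-w)\,Q_c(d\theta).
\]
Together with \eqref{wf}, this gives
\[
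\int|w(\theta-\bar w)-f(\theta-\bar f)|\,d\Lambda\le2\int(f-w)\,d\Lambda\to0 .
\]
The product in the definition of $\Phi$ equals $s_j(x)$ outside a set of
$\Lambda$-measure at most $N/j$. The integral of $f$ over this set tends to zero,
because the law of $f$ under $\Lambda$ does not depend on $j$. Consequently
\begin{equation}\label{lin}
\big\|\gamma_j-\big(1+s_j\cdot(\theta-\bar f)\big)\gamma\big\|\to0 .
\end{equation}
By \eqref{osc} and \eqref{lin}, $\gamma_j\to\gamma$ weakly. Now put
\[
v(x):=\E_\gamma[\theta(\theta-\bar f)\mid x]=\E_\gamma[(\theta-\bar f)^2\mid x].
\]
By \eqref{lin}, $m_{\gamma_j}-m_\gamma-s_jv\to0$ in $L^1(\gamma)$, and hence in
$L^2(\gamma)$, since these functions are uniformly bounded. Every $\gamma'\in\CM$
satisfies $V(\gamma')=\int\theta^2\,dQ-\E_\gamma m_{\gamma'}^2$, and
$\E_\gamma[s_jv\,m_\gamma]\to0$ by \eqref{osc}. Thus
\[
V(\gamma_j)\to V(\gamma)-\E_\gamma v^2\le V(\gamma)-(\E_\gamma v)^2
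=V(\gamma)-V_k(\gamma)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$V(\gamma)$ is the infimum of $\int(\theta-u(x))^2d\gamma$ over bounded continuous
$u$, so $V$ is upper semicontinuous. By Baire's theorem, its restriction to the
compact metrizable set $\overline{\CK}\subset\CM$ has a point of continuity
$\gamma^*$.

Given $\eps>0$, choose a relatively open neighbourhood $O$ of $\gamma^*$ in
$\overline\CK$ on which $|V-V(\gamma^*)|<\eps$, and take $\gamma\in O\cap\CK$. The
measures $\gamma_j$ of Lemma \ref{step} eventually belong to $O$, so
$V_k(\gamma)^2\le2\eps$ for every $k$. Since $\gamma\ll\mu$, condition (D2) also
holds under $\gamma$. Reverse martingale convergence then gives
$V_k(\gamma)\to V(\gamma)$. Hence $V(\gamma^*)\le\eps+\sqrt{2\eps}$, and so
$V(\gamma^*)=0$.

This means that $\theta=m_{\gamma^*}(x)$ almost surely under $\gamma^*$. As
$\gamma^*\in\CM$, the function $m_{\gamma^*}$ can be chosen symmetric and
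$\Theta$-valued. With $T:=m_{\gamma^*}(\xi(N))$, the pair $(T,\xi(N))$ has law
$\gamma^*$, and therefore $D_{N-1}(T)=0$.
\end{proof}

\subsection{The dominated case and the tail-free case}
Let $\CT_0=\{X\},\CT_1,\CT_2,\dots$ be nested finite partitions generating the
Borel $\sigma$-field, and suppose that a.s.\ $\tp(B)>0$ for all their cells. Let
$W_k$ be the vector of the ratios $\tp(B)/\tp(B')$, where $B\in\CT_k$ and
$B\subset B'\in\CT_{k-1}$. We say that $\tp$ is \emph{tail-free with positive cell
masses} if $W_1,W_2,\dots$ are independent; see \cite{Fer}.

\begin{corollary}\label{cor}
Assume that $P\{\xi_1=\xi_2\}=0$, and that either
\begin{itemize}
\item[(a)] $\tp\ll\nu$ a.s.\ for some fixed $\sigma$-finite measure $\nu$, or
\item[(b)] $\tth=\tp$ is tail-free with positive cell masses.
\end{itemize}
Then $\tth$ has an exact version at every horizon $N\ge2$.
\end{corollary}

\begin{proof}
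In case (a), remove the atoms of $\nu$, pass to an equivalent probability, and take
each $c_k$ constant.

In case (b), take $c_k=(W_{k+1},W_{k+2},\dots)$. The probability
$|\CT_k|^{-1}\sum_{B\in\CT_k}\tp(\cdot\mid B)$ is a measurable function of $c_k$, is
diffuse, and dominates $\tp$. This is (D1).

The probability, given $\tp$, that $\xi_1,\dots,\xi_N$ fall in assigned cells of
$\CT_m$ is a product of $m$ factors, of which the $k$th depends only on $W_k$. So
the $W_k$ are conditionally independent given the cells of $\CT_m$ containing the
observations. Letting $m\to\infty$, they are conditionally independent given
$\xi(N)$. If $Y$ is a bounded function of $(\xi(N),W_1,\dots,W_m)$, it follows that
$\E[Y\mid c_k,\xi(N)]=\E[Y\mid\xi(N)]$ for $k\ge m$. Such variables are dense among
the integrable functions of $(\tp,\xi(N))$, and (D2) follows.
\end{proof}

\subsection{The case $X\subset\RE^d$: measurements of finite precision}
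A measurable function of real data may depend on all their digits, and then its
observability is open to doubt. For regular models this can be avoided. The next
theorem applies, for instance, to every jointly continuous and strictly positive
density with a compact parameter set, and to every prior supported by a H\"older
ball of log-densities.

\begin{theorem}\label{precision}
Let $X$ be an open subset of $\RE^d$. Suppose that each $p_\theta$ has a strictly
positive Lebesgue density $\ell_\theta$, and that
$\{\log\ell_\theta:\theta\in\Theta\}$ is equicontinuous at every point of $X$. Let
$H_1,H_2,\dots$ be measurable subsets of $\Theta$. Then there are an exact version
$T$ at horizon $N$ and, for each $j$, disjoint open sets $A_j^0,A_j^1\subset X^N$
such that, almost surely,
\[
\xi(N)\in A_j^1\ \text{ if }T\in H_j,\qquad \xi(N)\in A_j^0\ \text{ if }T\notin H_j .
\]
\end{theorem}

\begin{proof}
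We consider symmetric densities $f$, with respect to $Q\otimes\mathrm{Leb}$, of
elements of $\CM$. Say that $f$ is \emph{regular at $x$} if, for every $\eps>0$,
there is a neighbourhood of $x$ such that $f(\theta,y)\le(1+\eps)f(\theta,z)$ for
all $\theta$ and all $y,z$ in it. Say that $f$ is \emph{regular} if it is regular
at each point of an open set of full Lebesgue measure in $X^N$. The density
$\prod_i\ell_\theta(x_i)$ of $\mu$ is regular.

\emph{Claim.} Given a regular $f$ and a measurable $H\subset\Theta$, there are a
regular $f'$, vanishing wherever $f$ does, and disjoint symmetric open sets
$A^0,A^1$ whose union has full measure, such that $\J_H(\theta)=\J_{A^1}(x)$ almost
surely under $f'$.

Consider the open dyadic cubes $B=B_1\times\dots\times B_N\subset\RE^{dN}$, of side
at most one, with the following properties: the $B_i$ are distinct; $\bar B$ lies
in the open set of regularity, which we take symmetric; and
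$f(\theta,y)\le2f(\theta,z)$ for all $\theta$ and all $y,z\in\bar B$. The maximal
such cubes are disjoint and cover almost all of $X^N$. Permutations of the $N$
indices act freely on them. We modify $f$ on one cube $B$ of each orbit, and extend
the modification by symmetry.

Put $m^1(x):=\int_Hf\,dQ$ and $m^0(x):=\int_{H^c}f\,dQ$. On $\bar B$ each of these
functions is finite and continuous, and varies by at most a factor $2$. If one of
them vanishes, we leave $f$ unchanged, assign $B$ to $A^0$ or $A^1$ accordingly,
and call $B$ \emph{settled}. Otherwise $m^0\le4m^1$ on $\bar B$ or $m^1\le4m^0$ on
$\bar B$. The two cases are alike, so assume the first. The function
\[
u:=f\cdot\Big(\frac{m^0}{m^1}\J_H-\J_{H^c}\Big)
\]
satisfies $|u|\le4f$ and $\int u\,dQ=0$. Cut each $B_i$ by a coordinate hyperplane
into open boxes $B_i'$ and $B_i''$, the second having $16$ times the volume of the
first. For $S\subset\{1,\dots,N\}$, let $B^S$ be the box on which $x_i\in B_i''$
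for $i\in S$ and $x_i\in B_i'$ for $i\notin S$. Let $u_S$ be the average of $u$ over
$B_i'$ in each variable with $i\in S$, the other variables being held fixed. Set
\[
\phi:=(-1/16)^{|S|}u_S\quad\text{on }\Theta\times B^S .
\]
Then $\int\phi\,dQ=0$. Also $\int_{B_i}\phi\,dx_i=0$, because for $i\notin S$ the
contributions of $B^S$ and $B^{S\cup\{i\}}$ cancel. So replacing $f$ by $f+\phi$
preserves the marginals that define $\CM$.

On $B^\emptyset$ we have $f+\phi=f\,\J_H\,(1+m^0/m^1)$. We assign this box to $A^1$
and call it settled. On the other boxes $|\phi|\le 8f/16=f/2$. Hence $f+\phi$ is
nonnegative and vanishes wherever $f$ does.

The new density is regular on $B^\emptyset$ because $m^0/m^1$ is continuous. For
the other boxes, fix $x_0\in B$ and consider those $\theta$ with $f(\theta,x_0)>0$;
for the remaining $\theta$, both $f$ and $\phi$ vanish on $B$. The functions
$f(\theta,\cdot)/f(\theta,x_0)$ take values in $[1/2,2]$ and are uniformly
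equicontinuous on $\bar B$. So the functions $u(\theta,\cdot)/f(\theta,x_0)$ and
their partial averages are uniformly equicontinuous too. Since
$(f+\phi)/f(\theta,x_0)\ge1/4$, regularity follows.

This round settles at least the fraction $17^{-N}$ of the volume of every cube.
Repeat it on the open set that is still unsettled, and so on. If $U_l$ is the
unsettled set after $l$ rounds, then $U_l$ decreases to a Lebesgue null set. All
the densities have the same $x$-marginal, and after round $l$ they change only over
$U_l$. Any two of the later ones are thus within $2P\{\xi(N)\in U_l\}$ of each
other in $L^1$. Their limit $f'$ is the density of an element of $\CM$, and it is
regular on every settled box. This proves the claim.

Enlarge the family $(H_j)$ so that it separates points, and identify $\Theta$ with
a Borel subset of $\{0,1\}^{\mathbb N}$ through
$\theta\mapsto(\J_{H_j}(\theta))_j$. Apply the claim to $H_1,H_2,\dots$ in turn,
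obtaining sets $A_j^0,A_j^1$ and measures $\gamma_j\in\CM$. Under $\gamma_j$, the
first $j$ coordinates of $\theta$ are those of $\tau(x):=(\J_{A_i^1}(x))_{i\ge1}$.
So $\gamma_j$ converges weakly to the law of $(\tau(\xi(N)),\xi(N))$, which
therefore has the prescribed marginals. In particular $T:=\tau(\xi(N))$ lies in
$\Theta$ almost surely, and after a change on a null set it is the required version.
\end{proof}

\section{Comparing posterior distributions for general priors}\label{S4}

\subsection{A bound valid for every prior}
For $p\in\PP$, let $a(p):=\sum_xp\{x\}$ be the total mass of the atoms of $p$.

\begin{theorem}\label{bound}
For every prior, every $N\ge2$ and every $\eps>0$, there is a finitary parameter
$T$ such that
\[
D_n(T)\le\E[a(\tp)^{N-n}]+\eps\qquad\text{for all }n<N .
\]
In particular, $D_{n,N}=0$ for all $n<N$ when $P\{\xi_1=\xi_2\}=0$. If the atoms of
$\tp$ a.s.\ lie in a fixed countable set and $\CL_{\tth\mid\xi(n)}$ is a.s.\
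diffuse, then $D_{n,N}=\E[a(\tp)^{N-n}]$.
\end{theorem}

\begin{proof}
Identify $\Theta$ with a Borel subset of $\{0,1\}^{\mathbb N}$ and write
$\theta=(\theta_j)_{j\ge1}$. Let $G_n$ be the set of those $(\theta,x)$ for which
$p_\theta\{x_i\}=0$ for at least one $i>n$. Then $\mu(G_n^c)=\E[a(\tp)^{N-n}]$.

Starting from $g_0=1$, we construct functions $\tau_j:X^N\to\{0,1\}$ and
$g_j(\theta,x)\ge0$, both symmetric in $x$, such that $\E_\mu[g_j\mid x]=1$, such
that $g_j=0$ unless $\theta_i=\tau_i(x)$ for all $i\le j$, and such that
\begin{equation}\label{small}
\sum_{n<N}\E_\mu\big|\E_\mu[(g_j-g_{j-1})\J_{G_n}\mid\theta,x_1,\dots,x_n]\big|
\le\eps2^{-j}.
\end{equation}
Given $g_{j-1}$, let $q(x)\in[0,1]$ be a symmetric version of
$\E_\mu[g_{j-1}\theta_j\mid x]$. For $u\in(0,1)$ put, with $0/0=0$,
\[
\Psi(u,\theta,x):=g_{j-1}\cdot\Big(\frac{\theta_j\J\{u\le q\}}{q}
+\frac{(1-\theta_j)\J\{u>q\}}{1-q}\Big).
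\]
Then $\int_0^1\Psi\,du=g_{j-1}$ $\mu$-a.e. Call two points of $X^N$
\emph{$l$-equivalent} if they have the same number of coordinates in each cell of
$\CB_l$. Attach independent uniform variables to the finitely many classes, and let
$U(x)$ be the one attached to the class of $x$. The functions
\[
\tau_j(x):=\J\{U(x)\le q(x)\},\qquad g_j(\theta,x):=\Psi(U(x),\theta,x)
\]
have all the required properties except possibly \eqref{small}. It is enough to
show that, for each $n<N$,
\[
R_l(\Psi):=\E_U\E_\mu\Big|\E_\mu\Big[\Big(\Psi(U(x),\theta,x)
-\int_0^1\Psi\,du\Big)\J_{G_n}\,\Big|\,\theta,x_1,\dots,x_n\Big]\Big|
\]
tends to zero as $l\to\infty$.

Now $R_l$ is a seminorm bounded by twice the norm of $L^1(du\otimes\mu)$. By
truncation we may therefore suppose that $0\le\Psi\le K$. Let $x'$ be a
conditionally independent copy of $x$ given $(\theta,x_1,\dots,x_n)$. Computing a
second moment and using the independence of different classes, we get
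\[
R_l(\Psi)^2\le K^2\,P\{(\theta,x)\in G_n,\ x'\text{ is $l$-equivalent to }x\}.
\]
These events decrease to the event that $(\theta,x)\in G_n$ and $x'$ is a
permutation of $x$. On that event one of $x'_{n+1},\dots,x'_N$ equals a coordinate
of $x$ which is not an atom of $p_\theta$. This has probability zero, and the
construction is complete.

Summing \eqref{small} over $j$, every measurable set $A$ that depends only on
$(\theta,x_1,\dots,x_n)$ satisfies
\[
\mu(A)-\int_Ag_j\,d\mu\le\mu(G_n^c)+\int_{A\cap G_n}(1-g_j)\,d\mu\le\mu(G_n^c)+\eps .
\]
The measures $g_j\mu$ converge weakly to the law of $(T,\xi(N))$, where
$T:=(\tau_j(\xi(N)))_{j\ge1}$. The bound follows because total variation is weakly
lower semicontinuous. Replacing any values of $T$ outside $\Theta$ by a fixed point
of $\Theta$ does not increase the distance.

For the last assertion, let $C$ be the countable set and let $T=\tau(\xi(N))$ be
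any finitary parameter. With probability $\E[a(\tp)^{N-n}]$, all of
$\xi_{n+1},\dots,\xi_N$ fall in $C$. In that case $T$ belongs to the countable set
$\{\tau(\xi(n),y):y\in C^{N-n}\}$, which has measure zero under
$\CL_{\tth\mid\xi(n)}$.
\end{proof}

\subsection{A prior without ties and without exact versions}
In view of Theorem \ref{bound}, one might expect the absence of ties to be enough
for Corollary \ref{cor}. It is not.

\begin{theorem}\label{counter}
Let $X$ be an uncountable Polish space. There is a prior for $\tth=\tp$, with
$P\{\xi_1=\xi_2\}=0$, such that $D_1(T)>0$ for every finitary parameter $T$ at
every horizon $N\ge2$.
\end{theorem}

\begin{proof}
By Borel isomorphism, it suffices to construct an example on an uncountable product
$X=\prod_{k\ge0}X_k$ of finite sets. We write its points as $(x^0,x^1,\dots)$.

\emph{Construction.} Let $b=(b_2,b_3,\dots)$ be independent fair bits and let
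$X_0=\{0,1\}$. At stage $k\ge1$, when $X_0,\dots,X_{k-1}$ have been defined, select
an integer $N_k\ge2$ and a symmetric set
$C_k\subset(X_0\times\dots\times X_{k-1})^{N_k}$. We also regard $C_k$ as a cylinder
in $X^{N_k}$. By a diagonal enumeration, we arrange that each pair consisting of an
$N\ge2$ and a symmetric cylinder of $X^N$ is selected infinitely often. Put
\[
Z_k:=X_0\times\dots\times X_{k-1}\times\{1,\dots,8^k\}.
\]
Let $s_k$ be uniform on $\{1,\dots,4^k\}$ and independent of $b$. Given $(b,s_k)$,
and independently for each $e\subset Z_k$ with $N_k$ elements, draw \emph{shares}
$(\rho_{k,e,z})_{z\in e}$ in the integers modulo $4^k+2$, uniformly subject to
\begin{equation}\label{share}
\sum_{z\in e}\rho_{k,e,z}\equiv s_k+b_{N_k}\J_{C_k}(e).
\end{equation}
Here $\J_{C_k}(e)$ is computed by ignoring the last component of each $z\in e$.
Different stages are independent given $b$. Let $\omega$ be the collection of all
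the bits, all the $s_k$ and all the shares.

Given $\omega$, an observation is generated as follows. The coordinate $x^0$ equals
$1$ with probability $\sum_{N\ge2}b_N4^{-N}$. For $k\ge1$, draw a fresh \emph{tag}
$t^k$ uniformly from $\{1,\dots,8^k\}$, and set
\[
z^k:=(x^0,\dots,x^{k-1},t^k),\qquad x^k:=\big(t^k,(\rho_{k,e,z^k})_{e\ni z^k}\big).
\]
The finite set of possible values of $x^k$ is $X_k$. Let $\tp$ be the law of an
observation given $\omega$. It is diffuse because of the tags, and it determines
$b$ through the law of $x^0$. Fix $N\ge2$.

\emph{The bit $b_N$ is not a function of $\xi(N)$.} Fix the other bits and change
$b_N$. The joint law of the coordinates of index $0$ of the $N$ observations
changes by at most $N4^{-N}\le1/8$ in total variation. For $k\ge1$, consider the
conditional law of their coordinates of index $k$, given the earlier ones. If
$N_k\ne N$, it does not change. Suppose that $N_k=N$. For any $e$ other than the
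set formed by the $N$ observed values of $z^k$, at least one share is hidden, so
the visible shares are independent and uniform whatever $(b,s_k)$ may be. At most
one $e$ remains, and its shares depend on $b_N$ only through the law of
$s_k+b_N\J_{C_k}(e)$. This law changes by at most $4^{-k}$.

Coupling one stage at a time, we find that the laws of $\xi(N)$ given $b_N=0$ and
given $b_N=1$ are at distance at most $1/8+1/3<1$. They are therefore not mutually
singular.

\emph{If $D_1(T)=0$, then $b_N$ is a function of $\xi(N)$.} Using independent
randomization, draw $\omega'$ from the conditional law of $\omega$ given $\tp$,
evaluated at $T$. Its bits $b'$ are functions of $T$. Since $\omega$ and $\xi_i$
are independent given $\tp$, and $T$ is symmetric, the pair $(\omega',\xi_i)$ has
the law of $(\omega,\xi_i)$ for each $i\le N$. So, almost surely, the shares
displayed by each $\xi_i$ agree with those of $\omega'$ as well as with those of
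$\omega$.

Let $C$ be a symmetric cylinder of $X^N$, and take $k$ with $(N_k,C_k)=(N,C)$. When
the $N$ tags of stage $k$ are distinct, \eqref{share} gives
\[
s_k'+b_N'\J_C(\xi(N))=s_k+b_N\J_C(\xi(N)),
\]
because the two sides are congruent and lie in $\{1,\dots,4^k+1\}$. The tags fail
to be distinct with probability at most $N^28^{-k}$, and the two sides never differ
by more than $4^k$. Since $\E s_k'=\E s_k$, we obtain
\[
\big|\E[(b_N'-b_N)\J_C(\xi(N))]\big|\le N^22^{-k}.
\]
This holds for infinitely many $k$, so the expectation is zero. By exchangeability
and the symmetry of $T$, the same is then true for every cylinder $C$. Hence
$\E[b_N\mid\xi(N)]=b_N'\in\{0,1\}$, which forces $b_N=b_N'$ a.s. This contradicts
the previous step.
\end{proof}

\subsection{The species sampling case}
Theorem \ref{bound} says nothing when $\tp$ is discrete. For the usual discrete
priors, $D_{n,N}$ can nevertheless be found exactly. Let
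\begin{equation}\label{ss}
\tth=\tp=\sum_{j\ge1}w_j\delta_{Z_j},
\end{equation}
where a.s.\ all the $w_j$ are positive and $\sum_jw_j=1$, and the $Z_j$ are
independent with a common diffuse law $\alpha$ and independent of $w=(w_j)$. Let
$M_N$ be the smallest multiplicity of a value occurring in $\xi(N)$.

\begin{theorem}\label{species}
Under \eqref{ss}, for $0\le n\le N$,
\[
D_{n,N}=1-\E\binom{N-M_N}{n}\Big/\binom Nn\ \ge\ \frac nN .
\]
A single finitary parameter attains the infimum for all $n$.
\end{theorem}

The reason is that one of the observed values must be given up to supply the
randomness of the unseen atoms, and it is best to give up a rarest one.

\begin{proof}
\emph{Lower bound.} Let $T=\tau(\xi(N))$ with $\tau$ symmetric. Let $F$ be the set
of $p\in\PP$ such that $p=\tau(x)$ for some $x\in X^N$ all of whose coordinates are
atoms of $p$. It is measurable, since the atoms of $p$ can be enumerated
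measurably. Given indices $j_1,\dots,j_N$, choose an index $l$ different from all
of them. Then $Z_l$ is an atom of $\tp$ but, being independent of
$\tau(Z_{j_1},\dots,Z_{j_N})$, it is a.s.\ not an atom of the latter. Hence
$P\{\tp\in F\}=0$, and $(\tp,\xi(n))$ belongs a.s.\ to
\[
A:=\{(p,x_1,\dots,x_n):\ p\notin F,\ p\{x_i\}>0\text{ for all }i\le n\}.
\]
If $T\notin F$, then some value occurring in $\xi(N)$ is not an atom of $T$, and
this value occupies at least $M_N$ places. Given $\te_N$, the vector $\xi(n)$ is a
sample without replacement from the $N$ observations. Therefore
\[
P\{(T,\xi(n))\in A\}\le\E\binom{N-M_N}n\Big/\binom Nn .
\]

\emph{Upper bound.} Write $\xi_i=Z_{J_i}$, where $J=(J_1,\dots,J_N)$ is a sample
from $w$ and $(w,J)$ is independent of $(Z_j)$. Let $I$ be the set of indices that
occur exactly $M_N$ times in $J$. Choose a measurable map
$(h_1,h_2,h_3):X\to[0,1)^3$ sending $\alpha$ to the uniform law. Order $I$ according
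to the values $h_1(Z_j)$, and let $L$ be its element of rank
\[
1+\Big\lfloor|I|\cdot\Big(\sum_{j\in I}h_2(Z_j)\bmod1\Big)\Big\rfloor .
\]
Let $U:=h_3(Z_L)$. Let $\xi^*$ be the vector $\xi(N)$ with every occurrence of $Z_L$
replaced by a blank, and let $Y$ be the unordered list of the entries of $\xi^*$.
Both $U$ and $Y$ are functions of $\te_N$.

For $l\in I$, condition on $(w,J)$, $(Z_j)_{j\ne l}$, $h_1(Z_l)$ and $h_3(Z_l)$.
Since $h_2(Z_l)$ is still uniform, the event $\{L=l\}$ has conditional probability
$1/|I|$. Thus, given $(w,J)$ and $L=l$, the variables $(Z_j)_{j\ne l}$ and
$h_3(Z_l)$ keep their unconditional joint law. This has two consequences. First, $U$
is uniform and independent of $Y$. Second, if $(Z_j')$ is obtained from $(Z_j)$ by
replacing $Z_L$ with a fresh draw from $\alpha$, then the $Z_j'$ are independent
with law $\alpha$ and independent of $(w,J)$. So, with $p':=\sum_jw_j\delta_{Z_j'}$,
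\begin{equation}\label{fresh}
(p',Z'_{J_1},\dots,Z'_{J_n})\ \text{ has the law of }\ (\tp,\xi(n)).
\end{equation}

By the first consequence and the existence of regular conditional laws, there is a
measurable $g$ such that $(g(Y,U),Y)$ has the law of $(p',Y)$. Put $T:=g(Y,U)$.
Permuting $J_1,\dots,J_N$ changes none of $T$, $p'$ and $Y$. Hence, given these
three, $\xi^*$ is a uniformly random ordering of $Y$. It follows that $(T,\xi^*)$
and $(p',\xi^*)$ have the same law.

Let $G$ be the event that $\xi_1^*,\dots,\xi_n^*$ contain no blank. On $G$ we have
$\xi_i=\xi_i^*=Z'_{J_i}$ for $i\le n$. So, by \eqref{fresh}, every measurable $A$
satisfies
\[
\begin{split}
P\{(T,\xi(n))\in A\}&\le P(G^c)+P\big(G\cap\{(p',\xi_1^*,\dots,\xi_n^*)\in A\}\big)\\
&\le P(G^c)+P\{(\tp,\xi(n))\in A\}.
\end{split}
\]
Finally, $P(G)=\E\binom{N-M_N}n/\binom Nn$, and this is at most $1-n/N$ because
$M_N\ge1$.
\end{proof}

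\subsection{Examples}
We return to the families of priors discussed in \cite{Bas}.

\begin{example}[Dirichlet process and normalized random measures]
Theorem \ref{species} covers the homogeneous normalized random measures with
independent increments of \cite{RLP}, and the stick-breaking priors with infinitely
many positive weights, whenever the base measure is diffuse. For the Dirichlet
process with diffuse base measure and total mass $\kappa$ it gives, uniformly in
$1\le n<N$,
\[
D_{n,N}\asymp
\begin{cases}
(n/N)^\kappa & \text{if }\kappa<1,\\
(n/N)\log(eN/n) & \text{if }\kappa=1,\\
n/N & \text{if }\kappa>1,
\end{cases}
\]
with constants depending only on $\kappa$.

To prove this, note that $1-\binom{N-m}n/\binom Nn$ lies between $1-e^{-nm/N}$ and
$\min\{1,nm/N\}$. Hence
\[
D_{n,N}\asymp\frac nN\sum_{1\le m\le N/n}P\{M_N\ge m\},
\]
and it remains to show that $P\{M_N\ge m\}\asymp m^{-\kappa}$ for $m\le N$. By the
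Feller coupling \cite{ABT}, the multiplicities in $\xi(N)$ are distributed as the
spacings between successive ones in $\zeta_1,\dots,\zeta_N,1$, where the $\zeta_i$
are independent bits with $P\{\zeta_i=1\}=\kappa/(\kappa+i-1)$. So
\[
P\{M_N\ge m\}\le\pi_m:=P\{\zeta_2=\dots=\zeta_m=0\}
=\prod_{i=1}^{m-1}\frac i{\kappa+i}\asymp m^{-\kappa}.
\]
For the reverse inequality, fix an integer $K\ge4\kappa^2+2\kappa$. If $N\le2Km$,
then $P\{M_N\ge m\}\ge\pi_N\ge\pi_{2Km}$. If $N>2Km$, then, given
$\zeta_2=\dots=\zeta_{Km}=0$, some spacing is shorter than $m$ with probability at
most
\[
m\sum_{i>Km}\frac{\kappa^2}{(i-1)^2}+\frac{m\kappa}{N-m}
\le\frac{2\kappa^2+\kappa}K\le\frac12 .
\]
In this case $P\{M_N\ge m\}\ge\pi_{Km}/2$.
\end{example}

\begin{example}[Mixtures]
Let $\tth$ be any random probability on a Polish space, for instance one of the
form \eqref{ss}. Let $p_\theta$ have density $\int k(x,y)\,\theta(dy)$, where $k$ is
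measurable and each $k(\cdot,y)$ is a Lebesgue density on $\RE^d$. By Corollary
\ref{cor}(a), the mixing measure has an exact version at every horizon. Thus a
Dirichlet process with diffuse base measure has an exact version when it is observed
through Gaussian noise, however small, and has none when it is observed directly.
\end{example}

\begin{example}[P\'olya trees]
Consider the P\'olya tree on the dyadic intervals of $[0,1]$ whose splitting
variables at level $k$ are $\mathrm{Beta}(a_k,a_k)$, with $a_k>0$. It is tail-free
with positive cell masses, and
\[
P\{\xi_1=\xi_2\}=\prod_{k\ge1}\frac{a_k+1}{2a_k+1}.
\]
By Corollary \ref{cor}(b), it has an exact version at every horizon whenever
$\sum_ka_k=\infty$. This includes the case $a_k\equiv1$, in which $\tp$ is a.s.\
singular with respect to its mean and the model is not dominated.
\end{example}

\end{document}
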